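# How Much Will Users Pay to Fix an Algorithm? Free Riding, Bundled Causes, and Deliberate Suppression in Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Users can repair a recommender system (RecSys) by boosting content that it neglects. But boosting takes effort, and a sympathizer benefits whether or not she helped. We ask how much effort a designer with commitment power can raise from $m$ risk-neutral users who have i.i.d. private, additive values for $d$ neglected items, or *causes*. For one cause with a smooth prior, the classical answer is $\Theta(\sqrt m)$. We find the answer for every fixed $d\ge2$, with its leading constant, whenever the prior has a density that is continuous and positive at the zero vector. It is of order $\sqrt{m\log m}$ for $d=2$ and $m^{1-1/d}$ for $d\ge3$. An all-or-nothing rule that thresholds a power mean is asymptotically optimal among all Bayesian mechanisms. For arbitrary bounded priors and fixed $d$, we determine the answer up to a constant factor and an additive $O(\sqrt m)$.

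We draw two consequences. For well-separated majority–minority matrices with bounded rank and row sums, we locate up to constants the singular value cutoff below which users can fix the truncated-SVD learner of Fedorova, Kitch and Podimata. And under the density assumption, a platform that could serve everyone but maximizes engagement leaves an expected fraction of causes tending to $1/d$ unserved on purpose.

## 1 Introduction

On social platforms, users organize to like and share content that they believe the algorithm buries. Fedorova, Kitch and Podimata [1] give a model in which this works. A low-rank learner discards the tastes of a small minority, and a large enough collective of majority users restores them by uprating a niche item. The authors also observe that the protest generates engagement, so the platform gains from it.

In that model the collective is given and uprating is free. Once it has a cost, a rescued item is a public good, and each sympathizer would rather that others did the work [7]. The gain to the platform also takes on a new meaning, since a platform that profits from protest has a reason to provoke it. This leads to two questions.

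> **(Q1)** *Mobilization.* How much boosting can any voluntary arrangement obtain from users whose sympathies are private, and when is that enough to fix the learner?
>
> **(Q2)** *Suppression by design.* How much engagement can a platform gain by making the recommendation of niche content depend on protest, and how often will it then withhold that content?

Both reduce to one problem: maximizing revenue from several non-excludable public goods, with many agents who have multidimensional types. We solve this problem asymptotically.

### 1.1 Our Contributions

**Model.** Each of $m$ users draws a private vector of values for $d$ causes, independently from a common prior. A *scheme* is any game that determines which causes are rescued and how much effort each user exerts, and in which a user may opt out. The designer, who can commit, is either a movement's organizer or the platform.

**Informal results: Users.** Suppose $d\ge 2$ is fixed and the prior has a density that is continuous and positive at zero. Theorem 3.1 gives the asymptotically exact trade-off between effort raised and causes rescued, over all schemes and all Bayes–Nash equilibria. For values uniform on $[0,1]^d$, the maximal effort is asymptotically as follows.

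| $d=1$ (known [11]) | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|
| $\sqrt{m/(6\pi)}$ | $\sqrt{m\ln m/(4\pi)}$ | $\approx1.04\,m^{2/3}$ | $\approx1.29\,m^{3/4}$ |

Separate campaigns for the $d$ causes raise only $O(\sqrt m)$. A coalition of three or more causes therefore does polynomially better than its parts.

Theorem 3.2 drops the density assumption and bounds the maximal effort on both sides by the lower quantiles of a user's total value. Theorem 3.3 gives the exact share of the surplus that can be raised when the causes are i.i.d. and $d\sim c\ln m$.

Theorem 3.5 applies these results to the learner of [1] with cutoff $\alpha$. It assumes fixed $d$ and a well-separated instance of bounded rank and row sums. Under the density assumption with $d\geq3$, users can give *everyone* her favorite item with probability tending to one if $\alpha^2\ll m^{1-1/d}$. They rescue nothing with probability tending to one if $\alpha^2\gg m^{1-1/d}$.

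**Informal results: Platform.** Under the assumptions of Theorem 3.1, the same quantity is the most engagement that a platform can extract from sympathizers. A platform that always serves the minority extracts none. Every asymptotically optimal platform withholds an expected fraction of causes tending to $1/d$, even when it knows all tastes (Corollary 4.1).

### 1.2 Related works

**Algorithmic collective action.** Hardt et al. [2] ask what a collective of a given size can achieve. Later work treats playlists [3] and several collectives [4]. Sigg et al. [5] study the benefits of participation in a gig-work model, and Gamba et al. [6] study strategic raters in latent factor models. Our concern is how large a collective can become when values are private. We take the learner, the picky items and the engagement objective from [1].

**Public goods.** For one good, Rob [8] and Mailath and Postlewaite [9] show that voluntary provision fails in large populations. Hellwig [10], Kleinberg and Yuan [11], and Xi and Xie [12] identify $\sqrt m$ as the revenue scale under regularity conditions. Our bound on the users' total influence is a standard one, in the spirit of Al-Najjar and Smorodinsky [13].

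The closest work with several goods is by Fang and Norman [14]. They show that linking sufficiently many independent decisions, with a veto, overcomes participation constraints; see also [15]. They also study bundling for excludable goods [16]. The idea that linking helps, and the veto scheme behind Theorem 3.3, should be credited to this line of work. To our knowledge, neither the optimal revenue for a fixed number $d\ge2$ of non-excludable goods nor its growth rate was known.

**Multidimensional mechanism design.** Our optimal rule is a mean-thresholding mechanism in the sense of [12], applied to the grand bundle with a score of infinite variance. Its revenue follows from Myerson's lemma [17] and a limit theorem. The main new step is the matching converse over all multidimensional mechanisms. It uses convexity of indirect utility [18] and integration along rays [19]. Haghpanah and Hartline [20] give conditions for pure bundling to be optimal with one buyer. The chain of deviations in Theorem 3.2 can be read as a flow in the sense of [21].

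## 2 Model & Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\sigma_k$ for the $k$-th largest singular value, and $z_+=\max(z,0)$. For $\theta\in[0,1]^d$, let $S(\theta)=\sum_j\theta_j$.

### 2.1 Background: the $\alpha$-loss tolerant learner

There are $m$ majority users, whose ratings of the popular items form a matrix $\mathbf R_{\rm maj}$. There are also $d$ picky items, the causes. Each has a nonempty set of *fans*, who like that item and nothing else. The true and revealed matrices have entries in $[0,1]$ and are

$$
\mathbf R^\star=\begin{pmatrix}\mathbf R_{\rm maj}&0\\0&\mathbf R_{\rm min}\end{pmatrix},
\qquad
\widetilde{\mathbf R}=\begin{pmatrix}\mathbf R_{\rm maj}&\mathbf A\\0&\mathbf R_{\rm min}\end{pmatrix}.
$$

Here $\mathbf A$ holds the majority's upratings. The *effort* $e_u$ of majority user $u$ is the sum of her row of $\mathbf A$.

The learner computes $\widehat{\mathbf R}=\widetilde{\mathbf R}\boldsymbol\Pi$, where $\boldsymbol\Pi$ projects onto the right singular vectors with singular value greater than $\alpha$. Each user is shown an item with the largest entry in her row of $\widehat{\mathbf R}$. Ties go to a column of largest $\ell_1$ norm. A cause is *rescued* if its fans are shown it.

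The next assumption is used only in Section 3.4.

**Assumption 1 (Well-separated instance).** We have $\alpha\ge1$, and for constants $k$, $B$ and $\eta\in(0,1)$:

- $\mathbf R_{\rm maj}$ has rank $k$, and $\sigma_k(\mathbf R_{\rm maj})^2>2\alpha^2$.
- Each row of $\mathbf R_{\rm maj}$ has sum at most $B$ and some entry greater than $\eta$.
- Each column of $\mathbf R_{\rm min}$ has squared norm at most $\alpha^2/2$.

### 2.2 Users' incentives

Majority user $u$ has a private type $\theta_u\in[0,1]^d$. Types are i.i.d. from a commonly known prior $\mu$. Let $X\in\{0,1\}^d$ indicate the rescued causes. Her utility is $\theta_u\cdot X-e_u$, and she is risk neutral. We write $S_u=S(\theta_u)$, and $S$ for a generic copy.

**Definition 2.1 (Scheme).** A scheme gives each user a set of actions. It maps each action profile to a possibly random outcome $(X,e_1,\dots,e_m)$ with all $e_u\ge0$. Every user has an opt-out action that guarantees $e_u=0$.

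We always consider a scheme together with one of its Bayes–Nash equilibria. Its *yield* is $\mathbb E\sum_ue_u$. Its *coverage* is $\mathbb E\bar X$, where $\bar X=\frac1d\sum_jX_j$. Let $Y(m)$ be the supremum of the yield over all schemes.

A *campaign* is a scheme that chooses only $\mathbf A$ and leaves $X$ to the learner. This includes the unorganized game in which each user picks her own row of $\mathbf A$. A platform, by contrast, may choose $X$ directly.

**Definition 2.2 (Bundled scheme).** Each user reports a number $s_u\in[0,d]$, and opting out means reporting $0$. Let $r(s_1,\dots,s_m)\in[0,1]$ be nondecreasing in each report, and draw $V$ uniformly from $(0,1)$. If $V\le r$, all causes are rescued, and each user exerts effort equal to the infimum of her reports that would keep $V\le r$. Otherwise nothing is rescued and nobody exerts effort.

By Myerson's lemma [17], reporting $S_u$ is a dominant strategy and never gives negative utility. Let $y(s)$ be the probability of rescue given a user's report $s$. Her expected effort is then

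$$
p(s)=\int_0^s\big(y(s)-y(t)\big)\,dt. \tag{1}
$$

Any effort rule with these expectations and the same $y$ also makes truthful reporting a Bayes–Nash equilibrium.

## 3 How much effort can a collective raise?

### 3.1 The exact answer for smooth priors

**Assumption 2 (Smooth at indifference).** On a neighborhood of $0$ in $[0,1]^d$, the prior has a density $f$ that is continuous at $0$, with $f_0=f(0)>0$.

Values for different causes may be correlated, and $\mu$ is arbitrary away from the origin.

Fix $d\ge2$ and put $\beta=d/(d-1)$. Let $Z$ be the mean-zero stable random variable with

$$
\mathbb Ee^{\lambda Z}=e^{\lambda^\beta}\qquad(\lambda\ge0).
$$

For $d=2$ it is Gaussian with variance $2$. For $\pi\in(0,1)$, define $z_\pi$ by $\Pr(Z\ge z_\pi)=\pi$, and set $L(\pi)=\mathbb E[Z;Z\ge z_\pi]$. Set $L(0)=L(1)=0$. The relevant scale is

$$
M=\begin{cases}
\sqrt{m\ln m/(4f_0)},&d=2,\\[4pt]
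\dfrac1d\Big[(d-1)\,\Gamma\big(\tfrac{d-2}{d-1}\big)\Big]^{1-1/d}\Big(\dfrac{d!}{f_0}\Big)^{1/d}m^{1-1/d},&d\ge3.
\end{cases}
$$

**Definition 3.0 (Power-mean rule).** Let $\psi(s)=(d-1)!/(f_0s^{d-1})$, with $\psi(0)=\infty$. The power-mean rule with threshold $z$ is the bundled scheme that rescues all causes exactly when

$$
T:=\sum_u\big(\mathbb E\psi(S)-\psi(s_u)\big)\ \ge\ zM .
$$

For $z=0$, the condition is $\frac1m\sum_us_u^{1-d}\le\mathbb ES^{1-d}$. With two causes, for instance, the collective acts when the harmonic mean of the reports reaches its population value.

**Theorem 3.1 (The optimal scheme).** *Fix $d\ge2$ and a prior satisfying Assumption 2. As $m\to\infty$:*

1. *Every scheme with coverage $\pi$ has yield at most $(L(\pi)+o(1))M$, uniformly over schemes and $\pi$.*
2. *For each $\pi\in(0,1)$, the power-mean rule with threshold $z_\pi$ has coverage $\pi+o(1)$ and yield $(L(\pi)+o(1))M$.*
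3. *The maximal yield is attained asymptotically at threshold $0$, and*
$$
Y(m)=(1+o(1))\,\frac{M}{\Gamma(1-1/d)} .
$$

The exponent has a simple source. A user's total value is below $s$ with probability about $s^d$, so the least sympathetic of $m$ users has value about $m^{-1/d}$. Asking everyone for that much, and letting anyone veto, raises about $m^{1-1/d}$.

For the converse, we must rule out schemes that screen users by treating the causes differently. We average a user's indirect utility over all types with the same total value. Convexity implies that this average grows at least as fast as the mean probability of rescue. Up to an error of $O(\sqrt m)$, the yield is then bounded by a quantity that depends on the outcome only through $\bar X$. The proof is in Appendix B.

### 3.2 Arbitrary priors

Let $Q(q)=\inf\{s:\Pr(S\le s)\ge q\}$. Put $t_i=Q(2^{-i})$ and $\ell=\lceil\log_2m\rceil$, and define

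$$
\Lambda=\Big(m\sum_{i=1}^{\ell}2^it_i^2\Big)^{1/2}.
$$

**Theorem 3.2 (Lower quantiles govern the yield).** *For all $m\ge2$, $d\ge1$ and priors on $[0,1]^d$,*

$$
\frac{\Lambda}{40}\ \le\ Y(m)\ \le\ 5\sqrt d\,\Big(\Lambda+\sqrt{m\,\mathbb ES^2}\Big).
$$

*The lower bound is achieved by a bundled scheme.*

The proof is in Appendix C. For fixed $d$, substituting quantiles gives three consequences.

- If $\Pr(S\le s)\asymp s^\gamma$ near $0$, then $Y(m)$ is of order $\sqrt m$ for $\gamma<2$, of order $\sqrt{m\log m}$ for $\gamma=2$, and of order $m^{1-1/\gamma}$ for $\gamma>2$. Assumption 2 gives $\gamma=d$.
- Under Assumption 2, each marginal satisfies $\Pr(\theta_j\le s)\ge cs$ near $0$. Hence a scheme for a single cause yields $O(\sqrt m)$.
- Take $d\ge3$ and a prior satisfying Assumption 2. Make each user completely indifferent with probability $\delta\in[1/m,1/4]$. Then $Y(m)\asymp\sqrt m\,\delta^{-(1/2-1/d)}$.

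### 3.3 Logarithmically many causes

**Theorem 3.3 (Share of the surplus).** *Let the coordinates of $\theta$ be i.i.d. with a fixed law on $[0,1]$, and let $d/\ln m\to c\in(0,\infty)$. Define*

$$
I(t)=\sup_{\lambda\ge0}\big(-\lambda t-\ln\mathbb Ee^{-\lambda\theta_1}\big),
\qquad
\tau(c)=\inf\{t\ge0:I(t)<1/c\}.
$$

*Then $Y(m)/(md)\to\tau(c)$.*

The proof is in Appendix D. As $c$ goes from $0$ to $\infty$, the limit $\tau(c)$ rises from the bottom of the support to the mean, which is the entire surplus.

### 3.4 When can users fix the learner?

We first show that a rescue costs $\Theta(\alpha^2)$ effort. Let $\mathbf P$ be the orthogonal projector onto the column space of $\mathbf R_{\rm maj}$.

**Lemma 3.4 (The cost of a rescue).** *Suppose Assumption 1 holds.*

1. *If any cause is rescued, then $\sum_ue_u\ge\alpha^2/(2B+2)$.*
2. *Let $\mathcal C$ be a set of majority users with $\sum_{u\in\mathcal C}P_{uu}\le1/4$, split into $d$ groups of size greater than $2\alpha^2/\eta^2$. If group $j$ uprates cause $j$ by $\eta$ and there is no other uprating, then every user is shown a true favorite item.*

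Part 1 applies to every uprating pattern, including those that tilt the retained subspace without adding a dimension.

**Theorem 3.5 (The threshold for fixing the learner).** *Suppose Assumption 1 holds, with $m\ge2$ and any prior. There is a constant $C$, depending only on $d,k,B,\eta$, such that:*

1. *In every campaign, the probability that some cause is rescued is at most $C(\Lambda+\sqrt m)/\alpha^2$.*
2. *If $\Lambda>0$, some campaign shows every user a true favorite item with probability at least $1-C\alpha^2/\Lambda$. Otherwise it leaves all ratings truthful.*

Both proofs are in Appendix E. Under Assumption 2, the threshold for $\alpha^2$ is of order $\sqrt m$ for one cause, $\sqrt{m\log m}$ for two, and $m^{1-1/d}$ for $d\ge3$.

For example, let $\alpha^2=m^{0.7}$. A movement for one, two or three causes fails with probability tending to one, however it is organized. A movement for four causes can rescue all four with probability tending to one. The users' total value is of order $m$ in each case, so the failures are due to free riding alone.

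## 4 What does free riding mean for RecSys design?

Now let the designer be a platform that knows every user's tastes and faces no rank constraint. It shows majority users their favorites and commits to a rule for serving the fans. The yield is exactly its gain in the engagement utility of [1]. We also let it value accuracy, at $w$ per rescued cause. Its payoff is

$$
\mathbb E\Big[\sum_ue_u+w\sum_jX_j\Big].
$$

**Corollary 4.1 (Deliberate suppression).** *Fix $d\ge2$ and a prior satisfying Assumption 2, and suppose $dw/M\to\kappa\in[0,\infty)$.*

1. *The optimal payoff is $(\mathbb E(Z+\kappa)_++o(1))M$. The power-mean rule with threshold $-\kappa$ attains it asymptotically.*
2. *In every asymptotically optimal sequence of schemes, the expected fraction of causes left unrescued tends to $\Pr(Z<-\kappa)>0$. For $\kappa=0$, this limit is $1/d$.*

The proof is in Appendix F. A platform that always serves the fans receives no uprating and earns $(\kappa+o(1))M$, which is strictly less. So the alignment between protest and profit found in [1] gives the platform a reason to keep the problem alive. This reason persists for every finite $\kappa$.

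**The platform need not ask for reports.** Let $y$ and $p$ be the interim functions of the power-mean rule, and let each user uprate by a total of $p(S_u)$ in advance. The platform draws a report from the law of $S$ given $p(S)=e_u$. It treats any other effort level as the report $0$, and then runs the rule.

By (1), $p(s')-p(s)\ge s\,(y(s')-y(s))$ for $s<s'$. Hence positive reports with the same effort have the same probability of rescue. This gives an equilibrium with the same yield and coverage, in which the platform observes only ratings.

## 5 Discussion

**Assumptions and limitations.** We assume independent types, a common prior, additive values and risk neutrality. We also assume commitment: the designer carries out the announced rule, and users who opt in carry out their assignments. The upper bounds hold for every equilibrium of every scheme, so weaker forms of organization cannot beat them. The constructions do need commitment.

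The rate $m^{1-1/d}$ relies on exact indifference being rare. With a fixed fraction of unidentifiable indifferent users, the rate returns to $\sqrt m$, as Section 3.2 quantifies. Our leading constants concern the yield. For the learner, we find the threshold only up to constants, with $d$ fixed, passive fans and top-1 recommendation.

**Future work.** It is natural to ask how much of the gain from bundling survives when users can renege after seeing their assignments. Another question is what happens when an organizer and a platform design their schemes at the same time.

# Supplementary Material

## A Two facts about every scheme

Fix a scheme and an equilibrium. Define

$$
p_u(\theta)=\mathbb E[e_u\mid\theta_u=\theta],\qquad
\xi_u(\theta)=\mathbb E[X\mid\theta_u=\theta]-\mathbb EX,\qquad
\nu_u=\big(\mathbb E\|\xi_u(\theta_u)\|^2\big)^{1/2}.
$$

We drop the index $u$ when one user is fixed.

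**Lemma A.1 (Incentives).** *There is a convex Lipschitz function $h:\mathbb R^d\to\mathbb R$ with $h(0)=0$ such that, for $\mu$-almost all $\theta$, the vector $\xi(\theta)$ is a subgradient of $h$ at $\theta$ and $p(\theta)=\theta\cdot\xi(\theta)-h(\theta)$. Moreover, for almost all $\theta,\theta'$,*

$$
p(\theta)\le S(\theta),\qquad p(\theta)-p(\theta')\le\theta\cdot\big(\xi(\theta)-\xi(\theta')\big). \tag{2}
$$

*Proof.* Let $x^a$ and $p^a$ be the user's expected outcome and effort from action $a$, when the others follow the equilibrium. Put $U(\theta)=\sup_a(\theta\cdot x^a-p^a)$. This function is convex and Lipschitz. Since efforts are nonnegative and she can opt out, $U(0)=0$ and $U\ge0$ on $[0,1]^d$.

Almost every type plays optimal actions. For such a type, the affine function $\theta'\mapsto\theta'\cdot(\xi(\theta)+\mathbb EX)-p(\theta)$ lies below $U$ and touches it at $\theta$. Take $h(\theta)=U(\theta)-\theta\cdot\mathbb EX$. The first inequality in (2) follows from $U\ge0$. The second says that $\theta$ does not gain by imitating $\theta'$. ∎

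**Lemma A.2 (Influence).** $\sum_u\nu_u\le\sqrt{md}/2$.

*Proof.* Since types are independent, the variables $\xi_{uj}(\theta_u)$, for $u\in[m]$, are the projections of $X_j-\mathbb EX_j$ onto mutually orthogonal subspaces of $L^2$. By Bessel's inequality, $\sum_u\nu_u^2\le\sum_j\operatorname{Var}X_j\le d/4$. Now apply Cauchy–Schwarz. ∎

## B Proof of Theorem 3.1

In this section, constants may depend on $d$ and $\mu$, but not on $m$ or the scheme.

Choose $\varepsilon\in(0,1)$ so that $\mu$ has a density between $f_0/2$ and $2f_0$ on $D=\{\theta\ge0:S(\theta)\le\varepsilon\}$. Define

$$
\psi^\circ(\theta)=\frac{(d-1)!}{S(\theta)^{d-1}f(\theta)}\,\mathbf 1\{\theta\in D\}.
$$

Let $\omega$ be uniform on the simplex $\{\omega\ge0:S(\omega)=1\}$. In the coordinates $\theta=s\omega$, Lebesgue measure is $\frac{s^{d-1}}{(d-1)!}\,ds$ times the law of $\omega$. So for bounded $F$,

$$
\mathbb E[\psi^\circ(\theta)F(\theta)]=\int_0^\varepsilon\mathbb EF(s\omega)\,ds. \tag{3}
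$$

In particular, $\mathbb E\psi^\circ=\varepsilon$. Put $T^\circ=\sum_u(\varepsilon-\psi^\circ(\theta_u))$ and $\zeta_u=\frac1d\sum_j\xi_{uj}$. Since $\zeta_u(\theta_u)=\mathbb E[\bar X\mid\theta_u]-\mathbb E\bar X$, we have

$$
-\sum_u\mathbb E[\psi^\circ(\theta_u)\zeta_u(\theta_u)]=\mathbb E[\bar XT^\circ]. \tag{4}
$$

### B.1 The converse

**Lemma B.1.** *Every scheme has yield at most $\mathbb E[\bar XT^\circ]+C\sqrt m$.*

*Proof.* Fix a user. For $s\in[0,\varepsilon]$, put $H(s)=\mathbb Eh(s\omega)$ and $g(s)=\mathbb E\zeta(s\omega)$.

*Step 1: growth along rays.* The function $h$ is differentiable almost everywhere, and $\nabla h=\xi$ almost everywhere on $D$. By Fubini's theorem and dominated convergence,

$$
H'(s)=\mathbb E[\omega\cdot\xi(s\omega)]\quad\text{for almost every }s.
$$

Let $\omega'$ be an independent copy of $\omega$. Subgradients of a convex function are monotone, so

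$$
\big(\xi(s\omega)-\xi(s\omega')\big)\cdot(\omega-\omega')\ge0 .
$$

Take expectations and use $\mathbb E\omega=(1/d,\dots,1/d)$. This gives

$$
H'(s)\ge\mathbb E\omega\cdot\mathbb E\xi(s\omega)=g(s).
$$

Since $H$ is Lipschitz and $H(0)=0$, we conclude that $H(s)\ge\int_0^sg$.

*Step 2: passing to a typical user.* Let $\theta'=s\omega$, where $s$ is uniform on $[\varepsilon/2,\varepsilon]$ and independent of $\omega$. By (3), the law of $\theta'$ has a bounded density with respect to $\mu$. Hence $\mathbb E\|\xi(\theta')\|\le C\nu$ and $\int_{\varepsilon/2}^\varepsilon|g|\le C\nu$.

Let $\theta\sim\mu$ be independent of $\theta'$. The subgradient inequality gives $h(\theta)\ge h(\theta')+\xi(\theta')\cdot(\theta-\theta')$. Therefore

$$
\mathbb Eh(\theta)\ge\mathbb EH(s)-C\nu\ge\int_0^\varepsilon g-C'\nu .
$$

Also $\mathbb E[\theta\cdot\xi(\theta)]\le\sqrt d\,\nu$. By Lemma A.1 and (3),

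$$
\mathbb Ep(\theta)\le-\mathbb E[\psi^\circ\zeta]+C''\nu .
$$

Sum over users, and apply (4) and Lemma A.2. ∎

### B.2 Bundled schemes meet the bound

**Lemma B.2.** *Every bundled scheme has yield at least $\mathbb E[\bar XT^\circ]-C\sqrt m$.*

*Proof.* Fix a user and put $\tilde y(s)=y(s)-\mathbb Ey(S)$. Then $\zeta(\theta)=\tilde y(S(\theta))$ and $\mathbb E|\tilde y(S)|\le\nu$. By (1),

$$
\mathbb Ep(S)=\mathbb E[S\tilde y(S)]-\int_0^\varepsilon\tilde y(t)\,dt+\int_0^\varepsilon\tilde y(t)\Pr(S\le t)\,dt-\int_\varepsilon^d\tilde y(t)\Pr(S>t)\,dt .
$$

The first term is at least $-d\nu$. Since $\tilde y$ is nondecreasing,

$$
\tilde y(t)\Pr(S\le t)\ge\mathbb E[\tilde y(S);S\le t]\ge-\nu,
\qquad
\tilde y(t)\Pr(S>t)\le\mathbb E[\tilde y(S);S>t]\le\nu .
$$

By (3), $\int_0^\varepsilon\tilde y=\mathbb E[\psi^\circ\zeta]$. Hence $\mathbb Ep(S)\ge-\mathbb E[\psi^\circ\zeta]-2d\nu$. Sum over users as before. ∎

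### B.3 The limit law

From now on $T$ is evaluated at the truthful reports, and $\psi$ abbreviates $\psi(S)$. Assumption 2 gives $\Pr(S\le s)\sim f_0s^d/d!$ as $s\to0$. Thus, as $z\to\infty$,

$$
\Pr(\psi>z)\sim Az^{-\beta},\qquad A=\frac{f_0}{d!}\Big(\frac{(d-1)!}{f_0}\Big)^\beta. \tag{5}
$$

It follows that $\mathbb E\psi<\infty$ and that $\Pr(\psi>z)\le Cz^{-\beta}$ for all $z>0$. The definition of $M$ is equivalent to

$$
M^\beta=mA\,\frac{\Gamma(2-\beta)}{\beta-1}\quad(d\ge3),
\qquad
M^2=\tfrac12Am\ln m\quad(d=2). \tag{6}
$$

In both cases $\sqrt m=o(M)$.

**Lemma B.3.** *The law of $T/M$ converges to that of $Z$ in the 1-Wasserstein distance, and $\mathbb E|T-T^\circ|=o(M)$.*

*Proof.* Fix $\lambda>0$ and let $G(x)=e^{-x}-1+x$, so that $0\le G(x)\le x$ for $x\ge0$. Then

$$
\mathbb Ee^{-\lambda\psi/M}=1-\lambda\mathbb E\psi/M+\mathbb EG(\lambda\psi/M)=1+O(1/M).
$$

Taking logarithms and using independence gives

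$$
\ln\mathbb Ee^{\lambda T/M}=m\,\mathbb EG(\lambda\psi/M)+O(m/M^2)
=\frac{m\lambda}M\int_0^\infty\big(1-e^{-\lambda z/M}\big)\Pr(\psi>z)\,dz+o(1).
$$

For $d\ge3$, substitute $z=Mx/\lambda$. We have $\int_0^\infty(1-e^{-x})x^{-\beta}dx=\Gamma(2-\beta)/(\beta-1)$. By dominated convergence, (5) and (6), the limit is $\lambda^\beta$.

For $d=2$, the ranges $z\le1$ and $z\ge M$ contribute $O(m/M^2)$. On $[1,M]$, replacing $1-e^{-\lambda z/M}$ by $\lambda z/M$ also costs $O(m/M^2)$. What remains is $(1+o(1))\lambda^2mA\ln M/M^2$, which tends to $\lambda^2$.

The positive exponential moments of $T/M$ are therefore bounded in $m$. Since $\mathbb ET=0$, the quantity $\mathbb E|T|/M=2\mathbb ET_+/M$ is bounded as well, so the laws are tight. By uniform integrability, every limit point has moment generating function $e^{\lambda^\beta}$ on $(0,\infty)$. This determines it as the law of $Z$.

Uniform integrability also gives $\mathbb E|T|/M\to2\mathbb EZ_+=\mathbb E|Z|$. Weak convergence together with convergence of first absolute moments is Wasserstein convergence.

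For the second claim, put $\Delta_u=\psi^\circ(\theta_u)-\psi(S_u)$. Fix $\delta>0$. Continuity of $f$ at $0$ gives $|\Delta_u|\le\delta\psi(S_u)+C_\delta$. By symmetrization,

$$
\mathbb E|T-T^\circ|\le2\,\mathbb E\Big(\sum_u\Delta_u^2\Big)^{1/2}\le2\delta\,\mathbb E\Big(\sum_u\psi(S_u)^2\Big)^{1/2}+2C_\delta\sqrt m .
$$

Split each $\psi(S_u)$ according to whether it exceeds $M$. The last expectation is then at most

$$
\big(m\,\mathbb E[\psi^2;\psi\le M]\big)^{1/2}+m\,\mathbb E[\psi;\psi>M],
$$

which is $O(M)$ by (5) and (6). Divide by $M$, let $m\to\infty$, and then let $\delta\to0$. ∎

### B.4 Conclusion

We use three standard facts about this stable law [22]. It has a positive density on $\mathbb R$, and

$$
\Pr(Z>0)=\frac1\beta,\qquad \mathbb EZ_+=\frac1{\Gamma(1/\beta)}. \tag{7}
$$

The two identities are the cases $j=0,1$ of the Laplace inversion formula

$$
\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{\lambda^\beta}\lambda^{-j-1}\,d\lambda=\frac1{\beta\,\Gamma(1+j/\beta)},
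$$

which becomes Hankel's integral after the substitution $\lambda\mapsto\lambda^\beta$.

*Part 1.* By Lemmas B.1 and B.3, the yield is at most $\mathbb E[\bar XT]+o(M)$, uniformly over schemes. If $\pi\in\{0,1\}$, then $\bar X$ is constant and $\mathbb E[\bar XT]=0$. Otherwise, since $0\le\bar X\le1$,

$$
\mathbb E[\bar XT/M]\le z_\pi\pi+\mathbb E(T/M-z_\pi)_+\le z_\pi\pi+\mathbb E(Z-z_\pi)_++o(1)=L(\pi)+o(1).
$$

The error is at most the Wasserstein distance in Lemma B.3, so it is uniform in $\pi$.

*Part 2.* Here $\bar X=\mathbf 1\{T/M\ge z_\pi\}$. By Lemmas B.1–B.3, the yield divided by $M$ is $\mathbb E[T/M;\,T/M\ge z_\pi]+o(1)$. Since $Z$ has a density, this tends to $L(\pi)$, and the coverage tends to $\pi$.

*Part 3.* The maximum of $L$ is $\mathbb EZ_+$, attained where $z_\pi=0$. Apply (7) with $1/\beta=1-1/d$. ∎

## C Proof of Theorem 3.2

On an enlarged probability space, couple $\theta$ with a uniform variable $W$ on $(0,1)$ such that $S(\theta)=Q(W)$. Let $\mathcal L_i=\{W\le2^{-i}\}$. For $i\ge1$, we have $S\le t_i$ on $\mathcal L_i$, and $\{S<t_i\}\subseteq\mathcal L_i$.

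Put $\Phi=\sum_{i=1}^\ell2^it_i\mathbf 1_{\mathcal L_i}$ and $a_i=2^{i/2}t_i$. Then

$$
\mathbb E\Phi^2=\sum_{i,i'}2^{-|i-i'|/2}a_ia_{i'}\le(3+2\sqrt2)\sum_ia_i^2\le6\Lambda^2/m. \tag{8}
$$

### C.1 Upper bound

Fix a user. Write $\mathbb E_i$ for expectation given $\mathcal L_i$, and let $\bar p_i=\mathbb E_ip(\theta)$. Apply (2) with $\theta$ drawn from $\mathcal L_i$ and $\theta'$ drawn independently from $\mathcal L_{i+1}$. Since $\|\theta\|\le S(\theta)$ and $\mathbb E_{i+1}\|\xi\|\le2\mathbb E_i\|\xi\|$, we obtain

$$
\bar p_0-\bar p_1\le3\nu\sqrt{\mathbb ES^2},
\qquad
\bar p_i-\bar p_{i+1}\le3t_i\,\mathbb E_i\|\xi\|\quad(i\ge1).
$$

The first part of (2) gives $\bar p_\ell\le t_\ell$. Summing the chain and using (8),

$$
\bar p_0\le t_\ell+3\nu\sqrt{\mathbb ES^2}+3\,\mathbb E\big[\Phi\|\xi\|\big]
\le t_\ell+3\nu\Big(\sqrt{\mathbb ES^2}+\Lambda\sqrt{6/m}\Big).
$$

Now sum over users. Lemma A.2 and the inequality $mt_\ell\le\Lambda$ bound the yield by

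$$
\Big(1+\tfrac32\sqrt{6d}\Big)\Lambda+\tfrac32\sqrt{dm\,\mathbb ES^2},
$$

which is at most the claimed quantity.

### C.2 Lower bound

Assume $\Lambda>0$, and define the nonincreasing score

$$
\phi(s)=\sum_{i=1}^\ell2^it_i\,\mathbf 1\{s<t_i\}.
$$

It has the following properties.

- It vanishes for $s\ge t_1$, and $\int_0^{t_1}\phi=\Lambda^2/m$.
- It satisfies $0\le\phi\le2\Lambda$, by Cauchy–Schwarz and $\sum_{i\le\ell}2^i\le4m$.
- It satisfies $\mathbb E\phi(S)^2\le6\Lambda^2/m$, by (8) and $\phi(S)\le\Phi$.

Use the bundled scheme whose probability of rescue $r_0$ is

$$
\frac12+\frac1{12\Lambda}\sum_u\big(\mathbb E\phi(S)-\phi(s_u)\big),
$$

clipped to $[0,1]$. Fix a user. By Chebyshev's inequality, the other users' terms sum to at most $4\Lambda$ in absolute value with probability at least $5/8$. On that event there is no clipping, whatever she reports. Since $r_0$ is monotone everywhere,

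$$
y(s')-y(s)\ge\frac{\phi(s)-\phi(s')}{20\Lambda}\qquad(s<s'). \tag{9}
$$

By (1), $p(s)\ge\Lambda/(20m)$ for all $s\ge t_1$. Since $\Pr(S\ge t_1)\ge1/2$, the yield is at least $\Lambda/40$. ∎

## D Proof of Theorem 3.3

We use Cramér's theorem [23] in the following form. For all $t$, we have $\Pr(S\le td)\le e^{-dI(t)}$. For $t'<t$, we have $\liminf_d d^{-1}\ln\Pr(S<td)\ge-I(t')$.

*Upper bound.* Let $t>\tau(c)$. Some $t'<t$ has $I(t')<1/c$. So there is $\delta>0$ such that $q:=\Pr(S<td)\ge m^{-1+\delta}$ for large $m$.

Apply (2) with $\theta\sim\mu$ and an independent $\theta'$ conditioned on $S(\theta')<td$. Since $\|\theta\|\le\sqrt d$ and $\mathbb E\|\xi(\theta')\|\le\nu/\sqrt q$,

$$
\mathbb Ep(\theta)\le td+2\nu\sqrt{d/q}.
$$

By Lemma A.2, the yield is at most $mdt+d\sqrt{m/q}=md(t+o(1))$.

*Lower bound.* Let $0<t<t'<\tau(c)$, so that $I(t')\ge1/c$. The function $I$ is convex and vanishes at $\mathbb E\theta_1\ge\tau(c)$. Hence $I(t)>1/c$, and $m\Pr(S\le td)\to0$.

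Use the bundled scheme that rescues exactly when every report is at least $td$. It succeeds with probability $1-o(1)$, and each user then exerts $td$. Its yield is $mdt(1-o(1))$. Let $t\uparrow\tau(c)$. ∎

## E Proofs for Section 3.4

### E.1 Proof of Lemma 3.4

*Part 1.* Suppose the cause in column $j$ is rescued. Let $\mathbf v=\boldsymbol\Pi\mathbf e_j$, where $\mathbf e_j$ is the coordinate vector. A fan's row of $\widehat{\mathbf R}$ is a positive multiple of $\mathbf v^\top$.

Suppose first that $\mathbf v=0$. Then the fan's row and column $j$ of $\widehat{\mathbf R}$ are both zero. But $\widehat{\mathbf R}\ne0$, because $\sigma_1(\widetilde{\mathbf R})>\alpha$. The tie would then be broken against $j$, a contradiction.

So $\mathbf v\ne0$, and the rescue implies that $v_i\le v_j=\|\mathbf v\|^2$ for every item $i$. The matrix $\mathbf G=\widetilde{\mathbf R}^\top\widetilde{\mathbf R}$ commutes with $\boldsymbol\Pi$ and has nonnegative entries. Hence

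$$
\alpha^2\|\mathbf v\|^2<\mathbf v^\top\mathbf G\mathbf v=\mathbf v^\top\mathbf G\mathbf e_j\le\|\mathbf v\|^2\sum_iG_{ij}.
$$

Now $\sum_iG_{ij}=\sum_u\tilde r_{uj}\|\tilde{\mathbf r}_u\|_1$. The fans contribute at most $\alpha^2/2$ to this sum. A majority user has $\tilde r_{uj}\le\min(1,e_u)$ and $\|\tilde{\mathbf r}_u\|_1\le B+e_u$, so she contributes at most $(B+1)e_u$. It follows that $(B+1)\sum_ue_u>\alpha^2/2$.

*Part 2.* Every vector in the row space of $\widetilde{\mathbf R}$ has the form $(\mathbf a,\mathbf b)$, with $\mathbf a$ in the row space of $\mathbf R_{\rm maj}$.

The vector $\mathbf{Ab}$ is supported on $\mathcal C$. The principal submatrix of $\mathbf P$ on $\mathcal C$ is positive semidefinite with trace at most $1/4$. So $\|\mathbf{PAb}\|\le\frac12\|\mathbf{Ab}\|$, and

$$
|\langle\mathbf R_{\rm maj}\mathbf a,\mathbf{Ab}\rangle|\le\tfrac12\|\mathbf R_{\rm maj}\mathbf a\|\,\|\mathbf{Ab}\|.
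$$

The columns of $\mathbf A$ have disjoint supports and squared norms greater than $2\alpha^2$. Thus, for $(\mathbf a,\mathbf b)\ne0$,

$$
\|\mathbf R_{\rm maj}\mathbf a+\mathbf{Ab}\|^2\ge\tfrac12\big(\|\mathbf R_{\rm maj}\mathbf a\|^2+\|\mathbf{Ab}\|^2\big)>\alpha^2\big(\|\mathbf a\|^2+\|\mathbf b\|^2\big).
$$

Every nonzero singular value of $\widetilde{\mathbf R}$ therefore exceeds $\alpha$, and $\widehat{\mathbf R}=\widetilde{\mathbf R}$. Each fan is shown her item. Each majority user is shown a true favorite, because her top rating exceeds $\eta$. ∎

### E.2 Proof of Theorem 3.5

*Part 1.* Combine Lemma 3.4(1), Markov's inequality and Theorem 3.2.

*Part 2.* Put

$$
C_1=160\,d\,(2/\eta^2+3),\qquad\delta=C_1\alpha^2/\Lambda,\qquad\delta_0=\eta/(64dk).
$$

We may assume that $\delta\le\delta_0$ and that $m$ exceeds a constant depending on $d,k,\eta$. Otherwise the claim holds for the campaign that does nothing, once $C$ is large enough, because $\Lambda\le2dm$ and $\alpha\ge1$.

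*The decision rule.* Since $\operatorname{tr}\mathbf P=k$, there is a set $\mathcal U$ of $\lceil m/2\rceil$ users with $P_{uu}\le2k/m$. The organizer collects reports from $\mathcal U$. She asks nothing of the other users, and draws reports for them independently from the law of $S$.

Let $\mathcal E$ be the event that at least $m/8$ users in $\mathcal U$ report at least $t_1$. With $r_0$ as in Appendix C.2, the organizer launches the campaign with probability

$$
r_1=\mathbf 1_{\mathcal E}\,(1-\delta+\delta r_0).
$$

This is nondecreasing in every report. Let $y$ be the resulting interim probability of a launch for a user in $\mathcal U$, and define $p$ by (1).

*Bounds on $p$.* Fix a user in $\mathcal U$. By Hoeffding's inequality, the others' truthful reports alone imply $\mathcal E$, except with probability $\gamma\le e^{-cm}$ for an absolute constant $c>0$. For large $m$, we have $\gamma\le\delta_0$.

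Hence $y(s)\ge1-\delta-\gamma\ge1/2$ and $p(s)\le2d\delta_0$ for every $s$. The argument for (9) applies on an event of probability at least $5/8-\gamma\ge3/5$, now with an extra factor $\delta$. It gives

$$
p(s)\ge\frac{\delta\Lambda}{20m}\qquad(s\ge t_1).
$$

*Assigning the work.* At a launch, each $u\in\mathcal U$ is selected with probability

$$
q_u=\frac{p(s_u)}{\eta\,y(s_u)}\le\frac1{16k}.
$$

To make the selection, lay intervals of lengths $q_u$ end to end, and select the users whose intervals meet a uniformly shifted copy of $\mathbb Z$. The selected set $\mathcal C$ has size within $1$ of $\sum_uq_u$. Split it as evenly as possible into $d$ groups, and let group $j$ uprate cause $j$ by $\eta$. A user who reports $s$ then has expected effort exactly $p(s)$. A user who reports $0$ is never selected.

*Every launch succeeds.* Whatever the reports, $|\mathcal C|\le m/(16k)+1\le m/(8k)$. So $\sum_{u\in\mathcal C}P_{uu}\le1/4$. A launch requires $\mathcal E$, and on that event

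$$
\sum_uq_u\ge\frac m8\cdot\frac{\delta\Lambda}{20m}=\frac{C_1\alpha^2}{160}\ge d\Big(\frac{2\alpha^2}{\eta^2}+3\Big).
$$

Each group therefore has more than $2\alpha^2/\eta^2$ members. By Lemma 3.4(2), every user is shown a true favorite. Without a launch nobody uprates, and Lemma 3.4(1) shows that nothing is rescued.

*Incentives.* The learner thus rescues all causes exactly when there is a launch. A user of type $\theta$ who reports $s$ earns $S(\theta)y(s)-p(s)$, so truthful reporting is an equilibrium by (1). The probability of failure is at most $\delta+e^{-cm}$. This is at most $C\alpha^2/\Lambda$, because $\Lambda\le2dm$ and $\alpha\ge1$. ∎

## F Proof of Corollary 4.1

By Theorem 3.1(1), a scheme with coverage $\pi$ has payoff at most $(L(\pi)+\kappa\pi+o(1))M$, uniformly over schemes.

The function $L$ is continuous on $[0,1]$, and its derivative $L'(\pi)=z_\pi$ is strictly decreasing. So $L(\pi)+\kappa\pi$ has the unique maximizer $\pi^\star=\Pr(Z\ge-\kappa)\in(0,1)$. Its maximum value is $\mathbb E(Z+\kappa)_+$. By Theorem 3.1(2), the power-mean rule with threshold $-\kappa$ attains this value asymptotically.

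By continuity and uniqueness of the maximizer, the coverage of any asymptotically optimal sequence tends to $\pi^\star$. For $\kappa=0$, equation (7) gives $1-\pi^\star=1-1/\beta=1/d$. ∎
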